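# Triple Difference Designs That Control for the Untreated Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two subgroups can respond differently to a policy simply because their outcomes would have differed without it. The controlled difference in average treatment effects on the treated (CDATT) of Caron (2025) holds observed covariates fixed. I ask whether it can hold fixed the untreated outcome, which is missing for both subgroups when both are treated. I let all three fixed effects of the triple difference model be arbitrary increasing transformations, and I assume that treatment preserves ranks in the comparison subgroup. I then derive the sharp identified set. Three pre-treatment periods, or two such periods and three subgroups, generically identify the controlled difference, although the uncontrolled difference remains unidentified. Under regularity conditions, honest root-$n$ confidence bands exist if and only if two pre-treatment changes in the subgroup gaps fail to commute, or the post-treatment change is composed of earlier changes and their inverses. In the noncommuting case, I construct an asymptotically normal estimator.

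## 1 Introduction

Triple difference designs are often used when a policy reaches both of the subgroups being compared. For this setting, Caron (2025) separates two parameters. The DATT is the difference between the subgroups' average treatment effects on the treated. The CDATT asks how the effect on one subgroup would change if the same people held the status of the other. That paper identifies the CDATT when observed covariates capture differences in sensitivity to the policy.

Often, however, the main determinant of sensitivity is the outcome a person would have had without the policy. A minimum wage does more for a subgroup whose wages would have been lower, even if it treats equally paid workers identically. The natural control is then the untreated outcome. This variable is missing for every treated unit. Since neither subgroup is spared and parallel trends is not assumed, even its distribution is unidentified. In this paper, I show when one can nevertheless control for it.

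First, I show that this CDATT depends on the untreated distributions only through their *rank gap*, the curve that converts a rank in one subgroup into a rank in the other. An increasing shock to a cohort's outcomes leaves this curve unchanged.

Next, I characterize what the data reveal about the counterfactual rank gap. Changes in rank gaps agree across cohorts up to one unknown relabeling of ranks. The pre-treatment comparisons, ordinarily used as placebo tests, carry all the information about this relabeling. One comparison is not enough outside special cases. Two are enough generically.

Finally, I give an exact condition for root-$n$ inference. Two pre-treatment changes can be composed in either order. If the results differ, the relabeling can be estimated at the root-$n$ rate. If the order never matters, the pre-treatment data follow an additive index model, and honest root-$n$ bands are impossible outside one special case. Thus nonadditivity, usually a threat to the design, is what makes precise inference possible here.

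**Contributions.** This work adds to research on controlled subgroup comparisons, in which the controls are observed (Caron, 2025; Leventer, 2025; Bearth, van 't Hoff and Johansen, 2026; Zhang, Qin and Xu, 2026). Leventer shows that conditional parallel gaps identifies a reweighted contrast but not the DATT. Proposition 1 has a similar message for an unobserved control.

It also builds on changes-in-changes (Athey and Imbens, 2006) and on rank-based measures of gaps (Ho, 2009; Bayer and Charles, 2018). The closest method is the triple changes estimator of Akbari and Kiyavash (2024). Their approach needs only one pre-treatment period, but it requires an unaffected subgroup and, as Section 4.1 explains, fixes the relabeling by assumption. I allow both subgroups to be treated and learn the relabeling from the data.

Groups of quantile maps appear in Levine (1970), who asks when curves can be made parallel, and in D'Haultfœuille and Février (2015), who use their orbits to identify instrumental variable models. Proposition 3(c) is close to those arguments. The noncommuting case borrows two ideas from dynamics: rescaled iterates approximate flows (Nakai, 1994), and expansion gives stability (Sullivan, 1985). I prove the versions I need. To my knowledge, the identified set, the root-$n$ characterization and the estimator are new.

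## 2 Notation and framework

Let $G$ be the first treatment period and let $S$ be one of $K\ge2$ subgroups. These include the subgroup of interest $s$ and the comparison subgroup $s'$. Fix a treated cohort $g$, a period $t\ge g$, and a comparison cohort $c>t$, possibly $c=\infty$. I use these two cohorts in periods $0,\dots,g-1$ and $t$. Every cohort-subgroup pair has positive probability, and all outcomes lie in $[0,1]$.

Following Caron (2025), $Y_t(g,r)$ is the potential outcome under cohort $g$ and status $r$, and $Y_t(\infty)=Y_t(\infty,S)$. The parameter of interest is

$$CDATT=\mathbb E\big[Y_t(g,s)-Y_t(\infty,s)-\{Y_t(g,s')-Y_t(\infty,s')\}\mid G=g,S=s\big].$$

Let $\mathcal M$ be the group of increasing bijections of $[0,1]$. Juxtaposition of maps denotes composition, and $\|\cdot\|$ is the supremum norm.

**Assumption 1 (Timing).** Treatment is irreversible, and $Y_\tau=Y_\tau(\infty)$ for $\tau<G$.

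**Assumption 2 (Nonseparable three-way effects).** Untreated outcomes satisfy

$$Y_\tau(\infty)=B_{G,\tau}\big(C_{S,\tau}(U_\tau)\big).$$

Each $B_{a,\tau}:[0,1]\to[0,1]$ is continuous and strictly increasing, and each $C_{r,\tau}\in\mathcal M$. Given $G=a$ and $S=r$, the type $U_\tau$ has a distribution function $A_{a,r}\in\mathcal M$ that does not depend on $\tau$.

The maps $A$, $B$ and $C$ replace the cohort-subgroup, cohort-time and subgroup-time fixed effects. For example, $A$ may describe who lives in each state, $C$ each subgroup's national productivity, and $B$ the state's wage schedule. This assumption neither implies nor follows from parallel gaps in means.

**Assumption 3 (Subgroup selection on the untreated outcome).** For some nondecreasing $m:[0,1]\to[0,1]$:

(a) $Y_t=m(Y_t(\infty))$ when $G=g$ and $S=s'$.

(b) $\mathbb E[Y_t(g,s')-Y_t(\infty,s')\mid G=g,S=s,Y_t(\infty)]=m(Y_t(\infty))-Y_t(\infty)$.

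Part (a) allows the comparison subgroup to face a wage floor, a spillover through prices, or no effect at all. Given (a), part (b) is Caron's Assumption 7 with $X=Y_t(\infty)$. It is most natural when status means eligibility for the policy. The actual effects on subgroup $s$ are unrestricted.

I call a specification of all these objects satisfying Assumptions 1–3 a *structure*.

## 3 Controlling for the untreated outcome

In this section, I reduce the CDATT to one unknown curve. Let $F_{a,r,\tau}$ be the distribution function of $Y_\tau(\infty)$ given $G=a,S=r$. Define the rank gap

$$R_{a,r,\tau}=F_{a,s',\tau}F_{a,r,\tau}^{-1}\in\mathcal M.$$

It is observed except for cohort $g$ in period $t$. Let $P_r$ be the observed distribution function of $Y_t$ given $G=g,S=r$, and put

$$H=R_{g,s,t}^{-1},\qquad \Delta(y)=H(P_{s'}(y))-P_s(y).$$

**Proposition 1 (Reduction to the rank gap).** *Under Assumptions 1–3,*

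$$CDATT=\int_0^1\Delta(y)\,dy.\tag{1}$$

*If the two subgroups of cohort $g$ have different untreated means at $t$, the DATT is not identified, even when $H$ is known.*

The proof appears in Appendix A (Proof A.1). I call $\Delta$ the *CDATT curve*. If Assumption 3(b) is imposed for a continuous increasing transformation $v(Y)$, the CDATT for that outcome is $\int\Delta\,dv$. The curve therefore gives the parameter on all such scales at once.

**Remark.** Rank preservation can be dropped at the cost of a bound. Suppose $H$ has density $h$, and $m$ is only the regression of $Y_t$ on $Y_t(\infty)$ in subgroup $s'$. Then the CDATT is $\mathbb E[Y_t\mid g,s]-\mathbb E[Y_t\cdot h(V)\mid g,s']$, where $V$ is the untreated rank. The rearrangement inequality bounds the last term on both sides. When $h$ is monotone, (1) is one of the two resulting bounds.

## 4 Identification of the CDATT

### 4.1 Parallel gaps in ranks

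The change in a rank gap since period 0 is the *drift*

$$D_{a,r,\tau}=R_{a,r,\tau}R_{a,r,0}^{-1}.$$

List the comparison cohort's drifts with $r\ne s'$ and $1\le\tau<g$ as $D_1,\dots,D_k$. Their number,

$$k=(K-1)(g-1),$$

is the number of linearly independent placebo triple differences. Let $D_1^g,\dots,D_k^g$ be the corresponding drifts in cohort $g$, and write $D_*=D_{c,s,t}$. All of these are observed.

The relabeling $\psi=A_{c,s'}A_{g,s'}^{-1}$ is unobserved. Within subgroup $s'$, it converts a type's rank in cohort $g$ into the same type's rank in cohort $c$.

**Proposition 2 (Sharp identified set).** *Under Assumptions 1–3,*

$$\psi D_{g,r,\tau}=D_{c,r,\tau}\psi\quad\text{for all }r,\tau.\tag{2}$$

*With panel data or repeated cross-sections, the sharp identified set for $H$ is*

$$\big\{R_{g,s,0}^{-1}\,\varphi^{-1}D_*^{-1}\varphi:\ \varphi\in\mathcal M,\ \ \varphi D_j^g=D_j\varphi\text{ for }j=1,\dots,k\big\}.$$

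*Its image under (1) is the sharp set for the CDATT. Let $\mathcal Z$ be the set of maps in $\mathcal M$ that commute with every $D_j$. Then $H$ is point identified if and only if $D_*$ commutes with every member of $\mathcal Z$.*

The proof appears in Appendix A (Proof A.2). Equation (2) is the nonseparable form of parallel gaps.

In the $2\times2\times2$ design, $k=0$ and $\varphi$ is unrestricted. Any two maps in $\mathcal M$ that lie above the diagonal on $(0,1)$ are conjugate. Hence, if subgroup $s$ gains at every rank in the comparison cohort, we learn only that it would also have gained in the treated cohort. We learn nothing about the amount.

**Remark.** With common supports, the state-independent drift assumption of Akbari and Kiyavash (2024) is equation (2) for $(s,t)$, with $\psi$ replaced by $F_{c,s',t}F_{g,s',t}^{-1}$. This map equals $\psi$ exactly when $B_{g,t}=B_{c,t}$. When the schedules differ, their assumption imposes an additional commutation restriction.

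### 4.2 Point identification

**Assumption 4 (Regular drifts).** The $D_j$ are real analytic on $[0,1]$ with positive derivatives. No rank in $(0,1)$ is fixed by all of them. At each of $0$ and $1$, some $D_j$ has slope different from one.

This assumption concerns only the observed distributions of the comparison cohort.

**Proposition 3 (Point identification).** *Suppose Assumptions 1–3 hold.*

*(a) Let $k\le1$, and read $D_1$ as the identity if $k=0$. Then $H$ is point identified only if, for each $u$, $D_*(u)=D_1^i(u)$ for some integer $i$.*

*(b) If Assumption 4 holds and $D_iD_j\ne D_jD_i$ for some $i,j$, then $\psi$, $H$ and the CDATT are point identified. For $k\ge2$, these conditions hold on an open dense set of $k$-tuples of increasing analytic diffeomorphisms, in the $C^2$ distance.*

*(c) If Assumption 4 holds and the $D_j$ commute, there is a smooth increasing bijection $\Lambda:\mathbb R\to(0,1)$ such that*

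$$D_j=T_{\theta_j},\qquad T_\theta(u)=\Lambda(\Lambda^{-1}(u)+\theta).$$

*In this case, $H$ is point identified if and only if $D_*=T_{\theta_*}$ for some $\theta_*$ in the closure of $\Gamma=\mathbb Z\theta_1+\dots+\mathbb Z\theta_k$.*

The proof appears in Appendix A (Proof A.3).

For the intuition behind (b), call any finite composition of the $D_j$ and their inverses a *word*. Whether a word moves a given type up or down does not depend on how ranks are labeled. When two drifts fail to commute, no two types have the same pattern of upward and downward moves. Matching these patterns across cohorts recovers $\psi$.

Part (c) is the additive case. There, the pre-treatment outcomes can be written as cohort-time transformations of the index $\Lambda^{-1}(U_\tau)+\theta_{S,\tau}$, which satisfies parallel gaps.

## 5 Properties, estimation, and inference

In this section, the data are independent samples of size $n$ from each of the $J=2K(g+1)$ cohort-subgroup-period cells.

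**Assumption 5 (Overlap).** For a known $L>1$, both $\psi$ and $\psi^{-1}$ are $L$-Lipschitz.

Equivalently, within subgroup $s'$, the likelihood ratio of types between the cohorts lies in $[1/L,L]$.

**Assumption 6 (Smoothness).** The observed rank gaps and $\psi$ are $C^2$ diffeomorphisms of $[0,1]$, and $1/L<\psi'<L$.

### 5.1 When root-$n$ inference is possible

Fix $\alpha\in(0,1/2)$. A band for $\Delta$ is *honest* if, for every $n$ and every structure satisfying Assumption 5, it covers the whole curve with probability at least $1-\alpha$. Its *width* is the largest distance between its two edges.

To construct one, collect all structures that satisfy Assumption 5 and whose observed cell distribution functions lie uniformly within

$$\varepsilon_n=\sqrt{\log(2J/\alpha)/(2n)}$$

of the empirical ones. Report the envelope of their CDATT curves. An empty collection rejects the model and is assigned width zero. Applying (1) to the collection gives a confidence interval for the CDATT that is no longer than the band is wide.

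**Proposition 4 (Exact condition for root-$n$ bands).** *This band is honest. If the true structure satisfies Assumptions 4–6, the following also hold.*

*(a) If two of the $D_j$ fail to commute, or if $D_*$ is a word, the band has width $O_P(n^{-1/2})$.*

*(b) In every other case, provided $P_{s'}$ is continuous, no honest band has width $O_P(n^{-1/2})$.*

The proof appears in Appendix A (Proofs A.4 and A.5).

The band does not need to know which case applies. In particular, suppose the truth is additive and two of the $\theta_j$ have an irrational ratio. Then $\Delta$ is point identified. Yet unless $\theta_*$ is an exact integer combination of the $\theta_j$, root-$n$ bands do not exist, however large $k$ is.

### 5.2 Estimation of the CDATT

For a word $w$, let $w^g$ be the same word in the treated cohort's drifts. Equation (2) gives $\psi=w^{-1}\psi w^g$. Where $w$ has slope above one, the right side shrinks errors in $\psi$. The estimator iterates this identity.

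Estimate each observed rank gap, and its inverse, by composing an empirical distribution function with an empirical quantile function. Estimate drifts and words by composing these estimates. For a map $\varphi$, write $\varphi^-(u)=\inf\{x\in[0,1]:\varphi(x)\ge u\}$, with $\inf\emptyset=1$.

1. Let $\hat\psi_0$ minimize $\max_j\|\varphi\hat D_j^g-\hat D_j\varphi\|$, to within $1/n$, over the $\varphi\in\mathcal M$ allowed by Assumption 5.

2. For each word $w$ of length at most $\ell$, let $\hat d_w(u)$ be the difference quotient of $\hat w$ over $[u-n^{-1/4},u+n^{-1/4}]\cap[0,1]$. Choose weights $\hat\rho_w(u)\propto(\hat d_w(\hat\psi_0(u))-1)_+$ that sum to one. Use equal weights if all these terms vanish.

3. Repeat the following update $\lceil\log n\rceil$ times, and call the result $\hat\psi$:
$$\hat\psi_{i+1}(u)=\sum_w\hat\rho_w(u)\cdot\widehat{w^{-1}}\big(\hat\psi_i(\hat w^g(u))\big).$$

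4. Set $\hat H=\widehat{R_{g,s,0}^{-1}}\;\hat\psi^-\,\widehat{D_*^{-1}}\;\hat\psi$, then $\hat\Delta=\hat H\hat P_{s'}-\hat P_s$ and $\widehat{CDATT}=\int_0^1\hat\Delta(y)\,dy$.

**Proposition 5 (Asymptotic distribution).** *Suppose Assumptions 1–6 hold and two of the $D_j$ fail to commute. For every sufficiently large fixed $\ell$, $\sqrt n(\hat\Delta-\Delta)$ converges weakly in the supremum norm to a centered Gaussian process. In particular, for some finite $\sigma^2$,*

$$\sqrt n\big(\widehat{CDATT}-CDATT\big)\to_d\mathcal N(0,\sigma^2).$$

The proof, which describes the limit, appears in Appendix A (Proof A.6).

**Remark.** Coverage of the band is uniform, but the rates hold at each fixed structure, and their constants may be large when the drifts nearly commute. I do not analyze the cost of computing the band or the initial estimate. Also, the class defining honesty bounds only the first derivative of $\psi$. Known bounds on higher derivatives could change Proposition 4(b).

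## 6 Examples

**A wage floor.** Take two subgroups and three pre-treatment periods, with

$$D_1(u)=u+a\,u(1-u),\qquad D_2(u)=u+b\,u(1-u),$$

where $a$ and $b$ are distinct nonzero numbers in $(-1,1)$. Assumption 4 holds. The coefficients of $u^2$ in $D_1D_2$ and $D_2D_1$ differ by $ab(a-b)$, so the drifts do not commute. This is so even though neither drift crosses the diagonal or the other drift.

Suppose that untreated wages in cohort $g$ at $t$ are uniform for $s'$ and have quantile function $(u+u^2)/2$ for $s$. Let the policy raise every wage below $3/8$ to $3/8$. The average effects are $9/128$ for $s'$ and $5/48$ for $s$, so the effect on $s$ is about 48 percent larger. The CDATT is zero, since the policy treats equal wages equally, and Proposition 3(b) shows that the data reveal this.

**Changes in dispersion.** Suppose types are measured on the real line and the subgroup-time maps are affine. The drifts are then affine on a common scale. If two do not commute, their commutator is a nonzero translation, and one of them has slope other than one. Conjugating by powers of that drift gives arbitrarily small translations. A dense set of points therefore arise as the unique fixed point of some word. Every $z\in\mathcal Z$ fixes these points, so Proposition 2 gives point identification. This argument does not need Assumption 4, which such drifts may violate in the tails.

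**Existing designs.** Caron's re-analysis of Gruber (1994) has four subgroups and two pre-treatment years, so $k=3$. It has enough comparisons for Proposition 3(b). Whether its drifts are detectably noncommuting is an empirical question that I leave open.

## 7 Conclusion

A triple difference design can compare subgroups at equal untreated outcomes, even though the distribution of those outcomes cannot be recovered. The information comes from the way subgroup gaps changed before treatment. When two regular changes fail to commute, the controlled difference is identified and has a root-$n$ normal estimator, with no restriction on cohort-time shocks beyond monotonicity and continuity. Researchers with several pre-treatment periods or subgroups can therefore use them to identify this parameter as well as to test the design.

## Appendix A. Proofs

### A.1 Identification

**Proof A.1.** *Proposition 1.*

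By Assumption 3(b), the untreated mean cancels from the CDATT, leaving

$$CDATT=\mathbb E[Y_t-m(Y_t(\infty))\mid G=g,S=s].$$

Within cohort $g$, put $V=F_{g,s',t}(Y_t(\infty))$. This variable is uniform in subgroup $s'$ and has the continuous distribution function $H$ in subgroup $s$. Since $m$ is nondecreasing, the event $\{m(Y_t(\infty))\le y\}$ says that $V$ lies in an initial interval of $[0,1]$. By Assumption 3(a), that interval has length $P_{s'}(y)$. Its probability in subgroup $s$ is therefore $H(P_{s'}(y))$. Integrating survival functions gives (1).

For the second claim, replace $B_{g,t}$ by $B_{g,t}/2$ and $m(y)$ by $m(\min(2y,1))$, keeping all observed outcomes. For units with $G=g$ and $S=s$, define the unobserved variables by

$$Y_t(\infty,s')=Y_t(\infty),\qquad Y_t(g,s')=m(Y_t(\infty)).\tag{A.1}$$

Assumptions 1–3 still hold and $H$ is unchanged. The untreated mean gap is halved, so the DATT changes. ∎

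**Proof A.2.** *Proposition 2.*

Assumption 2 gives $F_{a,r,\tau}^{-1}=B_{a,\tau}C_{r,\tau}A_{a,r}^{-1}$. Hence

$$R_{a,r,\tau}=A_{a,s'}C_{s',\tau}^{-1}C_{r,\tau}A_{a,r}^{-1},\qquad D_{a,r,\tau}=A_{a,s'}\big(C_{s',\tau}^{-1}C_{r,\tau}C_{r,0}^{-1}C_{s',0}\big)A_{a,s'}^{-1}.$$

The map in parentheses does not depend on $a$, which proves (2). Since $R_{g,s,t}=D_{g,s,t}R_{g,s,0}$, the true $H$ belongs to the stated set, with $\varphi=\psi$.

Conversely, take any $\varphi$ allowed in that set. Put $\varphi_g=\varphi$ and $\varphi_c=\mathrm{id}$, and define

$$\tilde A_{a,r}=R_{a,r,0}^{-1}\varphi_a^{-1},\qquad \tilde B_{a,\tau}=F_{a,s',\tau}^{-1}\varphi_a^{-1},\qquad \tilde C_{r,\tau}=D_{c,r,\tau}.$$

These maps have relabeling $\varphi$ and give the untreated quantile functions

$$\tilde F_{a,r,\tau}^{-1}=F_{a,s',\tau}^{-1}\,\varphi_a^{-1}D_{c,r,\tau}\,\varphi_a\,R_{a,r,0}.\tag{A.2}$$

This equals $F_{a,r,\tau}^{-1}$ whenever $a=c$, $\tau<g$, or $r=s'$.

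Give each unit the type $\tilde A_{G,S}^{-1}A_{G,S}(U_\tau)$, keep its treated outcomes, and use (A.1). The result is a structure in which every unit has its original observed data. This proves sharpness.

Finally, the allowed $\varphi$ are exactly the maps $z\psi$ with $z\in\mathcal Z$. They all give the same $H$ if and only if $z^{-1}D_*z=D_*$ for all $z\in\mathcal Z$. ∎

**Lemma A.1.** *Suppose Assumption 4 holds and two of the $D_j$ fail to commute.*

*(i) For $0<u<u'<1$, some word satisfies $w(u)<u$ and $w(u')>u'$.*

*(ii) For each $u\in[0,1]$, some word satisfies $w'(u)>1$.*

*Proof.* I use Koenigs' theorem (Milnor, 2006, §8): an analytic map fixing $0$ with slope $\lambda\in(0,1)$ equals $x\mapsto\lambda x$ in some increasing analytic local coordinate $x$ that vanishes at $0$. Apply it to a map $f$, chosen among the drifts and their inverses, with $\lambda=f'(0)<1$.

Let $h$ be the commutator of two noncommuting drifts. It is analytic, it is not the identity, and $h'(0)=1$. Thus $h(x)=x+ax^{p+1}+O(x^{p+2})$ for some $a\ne0$ and $p\ge1$.

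The coordinate $y=x^{-p}$ carries an interval of ranks $(0,u_0)$ onto a half-line $(M,\infty)$ with $M>0$. Put $\mu=\lambda^{-p}>1$ and $b=-pa$. In this coordinate, $f(y)=\mu y$ and, as $y\to\infty$,

$$h^{\pm1}(y)=y\pm b+O(y^{-1/p}),\qquad (h^{\pm1})'(y)=1+O(y^{-1-1/p}).$$

Fix a real $v$ and a compact interval $I$ such that $I$ and $I+v$ lie in $(M,\infty)$. Let $N=\lfloor v\mu^i/b\rfloor$, with $i$ large. For $y\in I$ and $j$ between $0$ and $N$, induction on $|j|$ gives

$$h^j(\mu^iy)=\mu^iy+jb+O(|j|\mu^{-i/p})>M\mu^i.$$

The inequality holds because $\mu^iy+jb\ge\mu^i\min(y,y+v)-|b|$ and the error is $o(\mu^i)$.

It follows that $f^{-i}h^Nf^i(y)\to y+v$ uniformly on $I$. The derivative of this word is a product of $O(\mu^i)$ factors, each $1+O(\mu^{-i(1+1/p)})$, so it tends uniformly to one. Now precede these words by $f$ and take $v=(1-\mu)y_0$. This shows that the dilation

$$y\mapsto y_0+\mu(y-y_0)$$

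is a $C^1$ limit of words on any compact interval that lies, together with its image, in $(M,\infty)$.

The infimum of the orbit of an interior rank is fixed by all drifts, so it is $0$. Given $u<u'$, some word $q$ therefore carries both ranks into $(0,u_0)$. Choose $y_0$ between their $y$-coordinates, close enough to the smaller one that the dilation keeps both above $M$. The dilation moves both points away from $y_0$. If $w$ is a close enough approximating word, then $q^{-1}wq$ proves (i).

For interior $u$, take $y_0$ to be the coordinate of $q(u)$. Along the approximating words, $(q^{-1}wq)'(u)\to\mu>1$. At the endpoints, Assumption 4 supplies a drift or an inverse with slope above one. This proves (ii). ∎

**Proof A.3.** *Proposition 3.*

*Part (a).* Suppose $D_*$ commutes with every $z\in\mathcal Z$. It then preserves the fixed set of each such $z$.

Let $I$ be a component of $\{u:D_1(u)\ne u\}$. The map equal to $D_1$ on $I$ and to the identity elsewhere lies in $\mathcal Z$, so $D_*(I)=I$. Given $u\in I$, choose a homeomorphism from $I$ to $\mathbb R$ that sends $u$ to $0$ and turns $D_1$ into a unit translation. The map $x\mapsto x+\sin^2(\pi x)/10$, extended by the identity outside $I$, lies in $\mathcal Z$. Its fixed points in $I$ are the orbit of $u$, so $D_*(u)$ lies on that orbit.

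If $u$ is interior to the fixed set of $D_1$, every map supported near $u$ lies in $\mathcal Z$, which forces $D_*(u)=u$. The remaining fixed points of $D_1$ are endpoints of components or limits of such endpoints, and $D_*$ fixes these too.

*Part (b).* For $z\in\mathcal Z$ and any word $w$, the signs of $w(u)-u$ and $w(z(u))-z(u)$ agree. Lemma A.1(i) then forces $z(u)=u$. Thus $\mathcal Z=\{\mathrm{id}\}$, and Proof A.2 identifies $\psi$ and $H$.

The conditions are open. Noncommutation and the endpoint slope conditions persist under small perturbations. The slope conditions exclude common fixed points near the endpoints, and compactness excludes them elsewhere.

For density, add a small multiple of $u(1-u)$ to $D_1$ so that neither endpoint slope is one. Then $D_1$ has finitely many fixed points. Perturb $D_2$ in the same way so that it moves each interior one. If the two maps now commute, add a small multiple of $u^2(1-u)$ to $D_2$.

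This last step breaks commutation. In the Koenigs coordinate of $D_1$ or its inverse, any differentiable commuting map $D$ satisfies

$$D(x)=\lim_{i\to\infty}\lambda^{-i}D(\lambda^ix)=D'(0)\,x.\tag{A.3}$$

Such a map is therefore determined near $0$ by its slope at $0$. The perturbation changes $D_2$ near $0$ without changing that slope.

*Part (c).* Choose a drift or inverse $f$ with $\lambda=f'(0)<1$. Its least positive fixed point is fixed by every commuting drift, so it equals $1$. The formula $x(u)=\lambda^{-i}x(f^i(u))$ therefore extends the Koenigs coordinate to a smooth diffeomorphism $x:[0,1)\to[0,\infty)$. By (A.3), each $D_j$ is linear in this coordinate. Taking $\Lambda(v)=x^{-1}(e^v)$ gives $D_j=T_{\theta_j}$.

The nonzero group $\Gamma$ is either dense or cyclic. If it is dense, continuity shows that $\mathcal Z$ consists of all the $T_\theta$, and only these maps commute with all of $\mathcal Z$. If $\Gamma=\eta\mathbb Z$, apply the argument of (a) to $T_\eta$. By continuity, identification requires $D_*=T_{i\eta}$ for a single integer $i$, and this condition is also sufficient.

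For later use, I record that

$$\Lambda'\text{ is bounded and }\log\Lambda'\text{ is Lipschitz.}\tag{A.4}$$

For $v\le0$, this follows by differentiating $x^{-1}(e^v)$. The same construction at the endpoint $1$ gives a decreasing diffeomorphism $\bar x:(0,1]\to[0,\infty)$ in which all drifts are linear. Put $\beta(v)=-\log\bar x(\Lambda(v))$. Each $\beta(v+\theta_j)-\beta(v)$ is constant, so $\beta'$ is smooth, positive and periodic. Differentiating $\Lambda(v)=\bar x^{-1}(e^{-\beta(v)})$ gives (A.4) for $v\ge0$. ∎

### A.2 Asymptotic properties

Below, $\lesssim$ and $\asymp$ hide constants that depend only on the true structure, on $L$, and on any fixed word involved.

**Lemma A.2.** *Suppose Assumption 4 holds. Let $z\in\mathcal M$ and $z^{-1}$ be $L^2$-Lipschitz, and put $\epsilon=\max_j\|zD_j-D_jz\|$. Then $\|zw-wz\|\lesssim\epsilon$ for each word $w$. If two of the $D_j$ fail to commute, then $\|z-\mathrm{id}\|\lesssim\epsilon$.*

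*Proof.* The first claim follows by induction from

$$\|zw^{-1}-w^{-1}z\|\le\mathrm{Lip}(w^{-1})\,\|zw-wz\|,$$

$$\|zvw-vwz\|\le\|zv-vz\|+\mathrm{Lip}(v)\,\|zw-wz\|.$$

For the second, Lemma A.1(ii) and compactness give finitely many words and numbers $\mu_0>1$ and $\delta_0>0$ with the following property. On every subinterval of $[0,1]$ of length at most $\delta_0$, one of these words has slope at least $\mu_0$ throughout.

There is also an $\epsilon_0>0$ such that $\epsilon\le\epsilon_0$ implies $\|z-\mathrm{id}\|\le\delta_0$. Otherwise, the Arzelà–Ascoli theorem would produce a bi-Lipschitz member of $\mathcal Z$ other than the identity.

Suppose $\epsilon\le\epsilon_0$. For each $u$, choose the word $w$ for the interval between $u$ and $z(u)$. Then

$$\mu_0|z(u)-u|\le|wz(u)-w(u)|\le\|wz-zw\|+\|z-\mathrm{id}\|.$$

Taking the supremum over $u$ gives $(\mu_0-1)\|z-\mathrm{id}\|\lesssim\epsilon$. If $\epsilon>\epsilon_0$, use $\|z-\mathrm{id}\|\le1\le\epsilon/\epsilon_0$. ∎

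**Proof A.4.** *Honesty and Proposition 4(a).*

Every empirical distribution function satisfies $\Pr(\|\hat F-F\|>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Massart, 1990). A union bound shows that the true structure is retained with probability at least $1-\alpha$.

Mark any retained structure with a tilde. Its observed distribution functions are within $\epsilon=\varepsilon_n+\max\|\hat F-F\|=O_P(n^{-1/2})$ of the true ones.

For an observed rank gap, suppress the cohort and period, and write $u=\tilde F_r(y)$. Then $\tilde R(u)=\tilde F_{s'}(y)$, while $R(F_r(y))=F_{s'}(y)$. Hence $\|\tilde R-R\|\le(1+\mathrm{Lip}\,R)\,\epsilon$. The same argument applies to inverses. All observed drifts and their inverses are therefore within a constant multiple of $\epsilon$ of the true ones.

Put $z=\tilde\psi\psi^{-1}$. Both structures satisfy (2) and $\tilde\psi$ is Lipschitz, so $\max_j\|zD_j-D_jz\|\lesssim\epsilon$. Under either hypothesis of (a), Lemma A.2 gives $\|zD_*-D_*z\|\lesssim\epsilon$.

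Write $H_\varphi=R_{g,s,0}^{-1}\varphi^{-1}D_*^{-1}\varphi$. Since all the maps involved are bi-Lipschitz,

$$\|H_{z\psi}-H_\psi\|\asymp\|zD_*-D_*z\|.\tag{A.5}$$

The bounds on observed maps also give $\|\tilde H-H_{z\psi}\|\lesssim\epsilon$. Thus $\|\tilde H-H\|\lesssim\epsilon$. Since $H$ is Lipschitz, $\|\tilde\Delta-\Delta\|\lesssim\epsilon$ for every retained structure. ∎

**Proof A.5.** *Proposition 4(b).*

The drifts commute, so Proposition 3(c) and (A.4) apply. I use the following observation. If two structures satisfying Assumption 5 have the same observed law, an honest band covers both of their curves with probability at least $1-2\alpha$ under that law. Because $P_{s'}$ is continuous, its width is then at least the distance between their maps $H$.

*Case 1: $D_*$ is not of the form $T_\theta$.* There are arbitrarily small $v$ for which $D_*$ does not commute with $T_v$. Otherwise it would commute with every translation and so be one. By (A.4) and Assumption 6, $T_v\psi$ satisfies Assumption 5 for small $v$. Proof A.2 then gives an observationally equivalent structure with a different $H$. The width cannot tend to zero in probability.

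*Case 2: $D_*=T_{\theta_*}$ with $\theta_*\notin\Gamma$.* I use Kronecker's theorem (Levitan and Zhikov, 1982, Ch. 3). For finitely many reals $a_i,b_i$, suppose that every integer relation $\sum n_ia_i=0$ implies $\sum n_ib_i\in\mathbb Z$. Then, for each $\delta>0$, some real $\xi$ satisfies $\mathrm{dist}(\xi a_i-b_i,\mathbb Z)<\delta$ for all $i$.

Let $N\ge2$ be the least positive integer with $N\theta_*\in\Gamma$, or $N=2$ if there is none. Apply the theorem with target $0$ for each $\theta_j$ and target $1/N$ for $\theta_*$. For $\delta<1/(2N)$, the number $\eta=1/|\xi|$ satisfies

$$\mathrm{dist}(\theta_j,\eta\mathbb Z)\le\delta\eta,\qquad \mathrm{dist}(\theta_*/\eta,\mathbb Z)\ge\frac1{2N},\qquad \eta\le2N|\theta_*|.$$

Let $\theta_j'$ be the point of $\eta\mathbb Z$ nearest to $\theta_j$. Define

$$z=\Lambda\zeta\Lambda^{-1},\qquad \zeta(v)=v+b\eta\sin(2\pi v/\eta).$$

This map commutes with every $T_{\theta'_j}$. By (A.4) and the bound on $\eta$, $|\log z'|\lesssim b$ for small $b$. Fix $b>0$, independently of $\delta$, so that $z\psi$ satisfies Assumption 5.

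Build two structures from (A.2), replacing each $D_j$ by $T_{\theta'_j}$. Take $\varphi=\psi$ in the first and $\varphi=z\psi$ in the second. Keep all other ingredients, including $D_*$ and the treated outcomes. The two structures have the same observed law. At $v=-\theta_*/2$,

$$|\zeta(v+\theta_*)-\zeta(v)-\theta_*|=2b\eta\,|\sin(\pi\theta_*/\eta)|\gtrsim\eta.$$

These points stay in a fixed compact set, on which $\Lambda'$ is bounded below. By (A.5), the two maps $H$ differ by at least a constant multiple of $\eta$.

It remains to compare their common law with the truth. Only pre-treatment cells have changed. The distribution function of such a cell is $QF_{a,s',\tau}$, where

$$Q=R_{a,r,0}^{-1}\varphi_a^{-1}T_{-\theta_j}\varphi_a,\qquad \varphi_g=\psi,\quad\varphi_c=\mathrm{id}.$$

We have $T_\theta'(\Lambda(v))=\Lambda'(v+\theta)/\Lambda'(v)$. Hence (A.4) and Assumption 6 imply that replacing $\theta_j$ by $\theta'_j$ changes $\log Q'$ by $O(\delta\eta)$ uniformly. The squared Hellinger distance per observation is $O(\delta^2\eta^2)$. The total variation distance between the full samples is therefore $O(\sqrt n\,\delta\eta)$.

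Take $n=\lfloor(\gamma/(\delta\eta))^2\rfloor$, with $\gamma>0$ fixed so that this distance is at most $(1-2\alpha)/2$. Under the true law, with probability at least $(1-2\alpha)/2$,

$$\sqrt n\cdot\text{width}\gtrsim\sqrt n\,\eta\gtrsim1/\delta.$$

As $\delta\to0$, we have $n\to\infty$ because $\eta$ is bounded. The width is therefore not $O_P(n^{-1/2})$. ∎

**Proof A.6.** *Proposition 5.*

Represent each empirical distribution function as $\hat E F$, where $\hat E$ is a uniform empirical distribution function. By Donsker's theorem and the almost sure representation theorem, I may assume that the processes $\sqrt n(\hat E-\mathrm{id})$ converge uniformly, almost surely, to independent Brownian bridges. Fix such a realization.

Let $\mathcal C_0$ be the continuous functions on $[0,1]$ that vanish at both ends. For a $C^1$ diffeomorphism $\varphi$, say that an estimate $\hat\varphi$ has limit error $\dot\varphi\in\mathcal C_0$ if $\sqrt n(\hat\varphi-\varphi)\to\dot\varphi$ uniformly. First-order expansion and uniform continuity show that $\hat\varphi\hat\chi$ and $\hat\varphi^-$ have limit errors

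$$\dot\varphi\circ\chi+(\varphi'\circ\chi)\cdot\dot\chi\qquad\text{and}\qquad-(\dot\varphi/\varphi')\circ\varphi^{-1}.\tag{A.6}$$

The second rule does not require $\hat\varphi$ to be monotone. Outside an $o(n^{-1/2})$ neighborhood of the root predicted by the expansion, $\hat\varphi-u$ is negative to the left and positive to the right. Truncation to $[0,1]$ is negligible because $\dot\varphi$ vanishes at the ends.

Each estimated rank gap has the form $\hat E_{s'}R\hat E_r^-$. By (A.6), every estimated rank gap, drift and word has a limit error that is a bounded linear function of the bridges.

*Initial estimate.* The criterion in Step 1 is within $O(n^{-1/2})$ of its population version, uniformly over the allowed $\varphi$. The population version vanishes at $\psi$. Lemma A.2, applied to $z=\hat\psi_0\psi^{-1}$, gives $\|\hat\psi_0-\psi\|=O(n^{-1/2})$.

*Weights.* By Lemma A.1(ii) and compactness, for large $\ell$ every rank has a word of length at most $\ell$ with slope above one there. Since $\hat d_w\to w'$ uniformly, the weights converge uniformly to continuous weights $\rho_w\propto(w'\circ\psi-1)_+$. By continuity,

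$$\kappa=\max_u\sum_w\frac{\rho_w(u)}{w'(\psi(u))}<1.$$

*Iteration.* Put $h_i=\sqrt n(\hat\psi_i-\psi)$. Let $e_w$ be the limit error of $\widehat{w^{-1}}\,\psi\,\hat w^g$ as an estimate of $w^{-1}\psi w^g=\psi$, and put $e=\sum_w\rho_w\cdot e_w$. Define

$$\mathcal Ah=\sum_w\frac{\rho_w}{w'\circ\psi}\cdot(h\circ w^g).$$

Define $\mathcal A_n$ in the same way, with $\hat w^g$ in place of $w^g$. Both operators have norm at most $\kappa$ on bounded functions. The estimated weights sum to one, so expanding Step 3 gives

$$h_{i+1}=e+\mathcal A_nh_i+o(1),$$

uniformly over $h_i$ in any fixed ball. Choose a radius larger than both $\limsup_n\|h_0\|$ and $(\|e\|+1)/(1-\kappa)$. For large $n$, all iterates stay in that ball.

Let $\dot\psi=\sum_{j\ge0}\mathcal A^je\in\mathcal C_0$, so that $\dot\psi=e+\mathcal A\dot\psi$. Uniform continuity of $\dot\psi$ gives $\mathcal A_n\dot\psi\to\mathcal A\dot\psi$. Therefore, uniformly in $i$,

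$$\|h_{i+1}-\dot\psi\|\le\kappa\|h_i-\dot\psi\|+o(1).$$

The number of iterations tends to infinity, so $\hat\psi$ has limit error $\dot\psi$.

*The CDATT.* By (A.6), $\hat H$ has a limit error $\dot H$ that is a bounded linear function of the bridges. Let $\mathbb B_s$ and $\mathbb B_{s'}$ be the bridges of the two treated post-period cells. Then, uniformly in $y$,

$$\sqrt n(\hat\Delta-\Delta)\to(\dot H+H'\cdot\mathbb B_{s'})\circ P_{s'}-\mathbb B_s\circ P_s.$$

The limit is a centered Gaussian process. Integrating it over $[0,1]$ gives the normal limit for the CDATT. ∎
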